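# Minimax bias rates of regression criteria based on pairs of observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many robust regression estimators minimize the average of a kernel over single observations, pairs or $k$-tuples. We find the order of the smallest maxbias attainable in this way when the kernel is any function of the residuals and the carriers with bounded increments. At the standard gaussian model with $p$ carriers and a small, given fraction $\epsilon$ of contamination, this order is $\min\{\sqrt\epsilon,\epsilon\sqrt p\}$ for $k=1$ and $\min\{\sqrt\epsilon,\epsilon p^{1/4}\}$ for every fixed $k\ge2$. Here the maxbias ranges over all fits that score at least as well as the true coefficients. Thus pairs improve on single observations by a factor that can be of order $p^{1/4}$, and tuples of any larger fixed size do not improve the rate. The optimal pairwise criterion is explicit, and its bias bound extends to standardized spherical carriers and symmetric unimodal errors. Its minimizer is asymptotically normal, and its gaussian efficiency can be set as close to one as desired, at a cost in the constants only.

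AMS subject classification: 62F35, 62J05.

KEY WORDS AND PHRASES: Robust regression, minimax bias, U-statistics, GS-estimators, GM-estimators, Bregman divergence.

## 1 Introduction

Consider a sample $z_i=(y_i,x_i)\in\mathbb R\times\mathbb R^p$ from the model

$$y_i=\theta_0'x_i+u_i,\qquad 1\le i\le n,$$

where the error $u_i\sim F_0$ is independent of the carrier $x_i\sim G_0$. Write $r_i(\theta)=y_i-\theta'x_i$ and let $H_0$ be the law of $z_i$. The actual distribution of the data is only known to belong to

$$V_\epsilon=\{(1-\epsilon)H_0+\epsilon Q:\ Q\text{ any distribution}\},\qquad 0<\epsilon<1/2 .$$

All the criteria below are regression equivariant, so we set $\theta_0=0$. The carriers are taken to be standardized, that is, their scatter matrix is known. The *gaussian model* is $F_0=N(0,1)$, $G_0=N(0,I_p)$.

The classical theory offers two kinds of bias behavior for small $\epsilon$. Minimizing a robust scale of the residuals gives a maxbias that is free of $p$ but of order $\sqrt\epsilon$ (Martin, Yohai and Zamar, 1989; Yohai and Zamar, 1993). GM-estimators have a maxbias that is linear in $\epsilon$ but grows like $\sqrt p$. He and Simpson (1993) showed that this growth of the sensitivity is shared by all locally linear estimators. The ideal order $\epsilon$ is reached by projection and depth estimators (Maronna and Yohai, 1993; Rousseeuw and Hubert, 1999; Gao, 2020). Their objective functions are not averages, since each evaluation requires a search over all directions.

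Croux, Rousseeuw and Hössjer (1994) gained efficiency by passing from residuals to their pairwise differences. Berrendero and Romo (1998) computed the maxbias curves of a wide class of such estimators and identified the most stable one. In their numerical comparison it has a larger bias than the best estimator based on single residuals. This leaves a basic question open. Can a criterion be made more stable by looking at several observations at a time, and if so, how many are needed?

We answer this question, up to constants, for averages of kernels that may depend on the carriers as well as on the residuals. Put

$$R(\epsilon,p)=\min\{\sqrt\epsilon,\ \epsilon p^{1/4}\}.$$

At the gaussian model, for $\epsilon$ below an absolute constant, and with the class of kernels and the maxbias defined in Section 2, we prove the following.

1. The minimax bias of criteria based on single observations is of order $\min\{\sqrt\epsilon,\epsilon\sqrt p\}$.
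2. An explicit criterion based on pairs, tuned to $\epsilon$, has maxbias at most a constant times $R(\epsilon,p)$. It can have any gaussian efficiency short of one.
3. Every criterion based on $k$-tuples has maxbias at least $R(\epsilon,p)/(1000k^2)$.

The second and third statements are the main results. The gain from pairs appears when $p$ is large and $\epsilon$ is small compared with $p^{-1/2}$. For example, at $\epsilon=1/p$ it takes the bias from order $p^{-1/2}$ to order $p^{-3/4}$.

The earlier lower bounds for loss minimization that we know of restrict the form of the loss. Martin, Yohai and Zamar (1989) treat M- and GM-estimators. Yohai and Zamar (1993) and Berrendero and Romo (1998) treat monotone functionals of the residuals alone. Prasad, Balakrishnan and Ravikumar (2019), for location, and Chen, Koehler, Moitra and Yau (2020), for regression, treat convex losses. Statement 3 requires no monotonicity, convexity, smoothness or rotation invariance.

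Section 2 defines the criteria and their maxbias. Section 3 presents the pairwise criterion, and Section 4 gives its sampling properties. Section 5 contains the lower bounds and the minimax rates. The proofs are collected in the Appendix.

## 2 Criteria of finite order

For $z=(y,x)$ put $z^\theta=(y-\theta'x,\,x)$, and let $\mu^\theta$ be the image of a measure $\mu$ under this map. A *criterion of order $k$* assigns to $\theta$ the average of $\rho(z_{i_1}^\theta,\dots,z_{i_k}^\theta)$ over all $k$-tuples of distinct indices. The kernel $\rho$ may depend on $p$, $\epsilon$, $F_0$ and $G_0$. We only ask for bounded increments.

**Assumption 1** *The function $\rho$ is Borel measurable and*

$$\sup_{\|\theta\|\le1}\ \sup_{z_1,\dots,z_k}|\rho(z_1^\theta,\dots,z_k^\theta)-\rho(z_1,\dots,z_k)|<\infty .$$

All bounded kernels qualify. So do the losses of bounded influence GM-estimators, such as $|y|/\|x\|$. So do weighted rank criteria $c(x_1,x_2)|y_1-y_2|$ with $c(x_1,x_2)\|x_1-x_2\|$ bounded (Naranjo and Hettmansperger, 1994). A kernel of order $k$ is also a kernel of any higher order.

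The asymptotic form of the criterion, centered at the true coefficients, is

$$L(\theta,H)=\int[\rho(z_1^\theta,\dots,z_k^\theta)-\rho(z_1,\dots,z_k)]\,dH^{\otimes k}.$$

We write $L_n(\theta)$ for the corresponding sample average. The definition makes sense for any finite signed measure $\mu$, and

$$L(\theta+s,\mu)=L(\theta,\mu)+L(s,\mu^\theta).\tag{1}$$

We define the maxbias of the criterion as

$$B_\rho(\epsilon)=\sup\{\|\theta\|:\ L(\theta,H)\le0\text{ for some }H\in V_\epsilon\}.\tag{2}$$

Thus any fit that scores at least as well as the true coefficients counts as a possible value of the estimator. This is the population form of the usual near-minimization condition for M-estimators (van der Vaart, 1998, Theorem 5.7). For the estimators of Berrendero and Romo (1998), the proof of their Theorem 1 shows that this convention gives the same curve as exact minimization.

An upper bound on (2) applies to every exact minimizer. A lower bound on (2) says that the criterion fails to prefer the truth to some distant fit. It does not by itself locate the exact minimizer.

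## 3 A pairwise criterion with small maxbias

We begin with the condition on the central model.

**Assumption 2** *$F_0$ has a symmetric unimodal density. $G_0$ is spherical and gives probability at least $1/2$ to the shell $\{x:\sqrt p/K\le\|x\|\le K\sqrt p\}$.*

The gaussian model satisfies this in every dimension for any $K\ge4$. Let $I(x)$ be the indicator of the shell. Fix $h>0$ and define

$$g(y)=\tanh(y/h),\qquad \chi=g^2,\qquad \psi(y)=g(y)-g\Big(\frac{y}{2\sqrt p}\Big),\qquad \Psi(y)=\int_0^y\psi(s)\,ds .$$

Let $\kappa=E_{G_0}[I(x)|e'x|]$, where $e$ is any unit vector. Put $w(x)=\kappa/\|x\|$ on the shell and $w(x)=0$ elsewhere. For constants $a$, $b$ and $\lambda$, our kernel is

$$\begin{aligned}\rho(z_1,z_2)={}&[I(x_1)\chi(y_1)-b]\,[I(x_2)\chi(y_2)-b]\\&+\lambda\, I(x_1)I(x_2)\,\mathrm{sign}(x_1'x_2)\,\psi(y_1)\psi(y_2)\\&-\lambda a\,[w(x_1)\Psi(y_1)+w(x_2)\Psi(y_2)].\end{aligned}\tag{3}$$

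It is bounded uniformly in $p$, because $0\le\Psi\le2h\sqrt p$ and $w\le K^2/\sqrt p$. With $r=y-\theta'x$, the function to be minimized is

$$[A(\theta,H)-b]^2+\lambda U(\theta,H),$$

where

$$A(\theta,H)=\int I(x)\chi(r)\,dH,$$

$$U(\theta,H)=\iint I(x_1)I(x_2)\,\mathrm{sign}(x_1'x_2)\psi(r_1)\psi(r_2)\,dH\,dH-2a\int w(x)\Psi(r)\,dH .$$

The constants $a$ and $b$ must be close to $a_0=E\psi'(u)$ and $b_0=A(0,H_0)$.

**Assumption 3** *For a fixed $\ell\ge0$, we have $|a-a_0|\le\ell\epsilon$ and $b_0-4\epsilon\le b\le b_0-2\epsilon$.*

**Theorem 1** *Fix $F_0$, $h$, $K$ and $\ell$. For every sufficiently small $\lambda>0$ there are constants $\epsilon_0,c,C>0$ with the following property. If Assumptions 2 and 3 hold and $\epsilon\le\epsilon_0$, the kernel (3) satisfies*

$$L(\theta,H)\ge c\,\epsilon\,\big[\min\{\|\theta\|^2,1\}-C\,R(\epsilon,p)^2\big]\qquad\text{for all }\theta\in\mathbb R^p,\ H\in V_\epsilon,\tag{4}$$

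*and*

$$B_\rho(\epsilon)\le C\min\{\sqrt\epsilon,\ \epsilon p^{1/4}\}.$$

*The same kernel has $B_\rho(\epsilon')\le C\sqrt{\epsilon'}$ for $\epsilon\le\epsilon'\le\epsilon_0$. Neither the range of $\lambda$ nor the constants depend on $p$, $G_0$ or $\epsilon$.*

The mechanism is as follows. At the central model the two parts of $U$ cancel up to terms of order $\|\theta\|^4$. So $U$ has almost no effect on clean data.

Now pair an outlier $(y,x)$ with the good observations. Their average score carries the value of $\theta'x=y-r$. As a result, the main contribution of the outlier to $U(\theta,H)-U(0,H)$ is proportional to

$$\Psi(y)-\Psi(r)-(y-r)\psi(r).$$

This is the Bregman divergence of a nearly convex function. Up to a small error it is nonnegative, and it vanishes at the true coefficients wherever the outlier lies. Through $U$, therefore, each outlier resists a change in its own residual.

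Let $D$ measure the change in the scores of the outliers. They can lower the criterion by about $\epsilon^2D$, but the divergence raises it by about $\epsilon D^2/\sqrt p$. Their net gain is at most of order $\epsilon^3\sqrt p$. The good observations contribute about $\epsilon\|\theta\|^2$, and the two amounts balance at $\|\theta\|\approx\epsilon p^{1/4}$.

The factor $\mathrm{sign}(x_1'x_2)$ limits the interaction between two outliers. The same function of a pair appears in the spherical depth of Elmore, Hettmansperger and Xuan (2006).

## 4 Sampling properties

### 4.1 Finite samples and efficiency

The term $U$ changes the order of the maxbias, but it has no effect on the limit distribution at the model.

**Theorem 2** *Assume the conditions of Theorem 1.*

*(a) Let the sample be drawn from any $H\in V_\epsilon$, with $n\ge2$, and let $\omega>0$. With probability at least $1-e^{-\omega}$, every $\theta$ with $L_n(\theta)\le0$ satisfies*

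$$\min\{\|\theta\|^2,1\}\le C\Big[R(\epsilon,p)^2+\frac1\epsilon\sqrt{\frac{p+\omega}{n}}\Big].$$

*(b) Let the sample be drawn from $H_0$, let $a=a_0$, and keep $p$ and $\epsilon$ fixed. With probability tending to one $L_n$ has a minimizer $\hat\theta_n$, and*

$$\sqrt n\,\hat\theta_n\ \to\ N\Big(0,\ \frac{E\chi'(u)^2}{[E\chi''(u)]^2}\,[E\,I(x)xx']^{-1}\Big)\quad\text{in distribution}.$$

Part (a) shows that the bias bound is reached with a sample size polynomial in $p$ and $1/\epsilon$. We do not claim that its dependence on $n$ is optimal.

By part (b), the gaussian efficiency relative to least squares is

$$\frac{[E\chi''(u)]^2}{E\chi'(u)^2}\cdot\frac{E\,I(x)\|x\|^2}{p}.$$

As $h\to\infty$ we have $h^2\chi'(y)\to2y$ and $h^2\chi''(y)\to2$, so the first factor tends to one by dominated convergence. The second factor is at least $1-4/K^2$, because $E\|x\|^4\le3p^2$. Any efficiency below one is therefore attained with $h$ and $K$ that do not depend on $p$ or $\epsilon$.

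This does not conflict with the bound of He and Simpson (1993). That bound concerns the slope of the maxbias curve at zero for a fixed estimator. Theorem 1 bounds the curve at the fraction for which the kernel is tuned.

### 4.2 Estimating the tuning constants

The constants $a_0$ and $b_0$ need not be known. Let $\tilde\theta$ minimize $A(\theta,H)$, and set

$$b=A(\tilde\theta,H)-3\epsilon,\qquad a=\int I(x)\psi'(y-\tilde\theta'x)\,dH\Big/\int I(x)\,dH .$$

For $H\in V_\epsilon$ and small $\epsilon$, Lemma 1 gives $|A(\tilde\theta,H)-b_0|\le\epsilon$ and $\|\tilde\theta\|^2\le C\epsilon$. Since $E\psi'(u+s)=a_0+O(s^2)$, Assumption 3 holds with an $\ell$ that depends only on $F_0$, $h$ and $K$. Inequality (4) is uniform over all admissible $(a,b)$. Hence, for small enough $\lambda$, this two-stage functional also has maxbias at most $CR(\epsilon,p)$.

## 5 Minimax bias theory

Throughout this section the central model is gaussian. The first result shows that no criterion of fixed order improves on the rate of Theorem 1.

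**Theorem 3** *For all $k\ge1$, $p\ge1$ and $0<\epsilon<1/2$, every kernel of order $k$ satisfying Assumption 1 has*

$$B_\rho(\epsilon)\ge\frac{1}{1000\,k^2}\min\{\sqrt\epsilon,\ \epsilon p^{1/4}\}.$$

The second shows that this rate cannot be reached with single observations. For losses of the usual shape, it also covers exact minimizers.

**Theorem 4** *Let $\rho$ be a kernel of order one satisfying Assumption 1, and let $0<\epsilon<1/2$.*

*(a) We have $B_\rho(\epsilon)\ge\frac14\min\{\sqrt\epsilon,\epsilon\sqrt p\}$.*

*(b) Suppose that $\rho(y,x)$ is even in $y$ and nondecreasing in $|y|$, and that $L(\cdot,H)$ attains its minimum for every $H\in V_\epsilon$. Then for some $H\in V_\epsilon$ there is a minimizer of norm at least $\frac18\min\{\sqrt\epsilon,\epsilon\sqrt p\}$.*

Let $B_k^*(\epsilon,p)$ be the infimum of $B_\rho(\epsilon)$ over all kernels of order $k$ that satisfy Assumption 1.

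**Corollary 1** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $p\ge1$ and $0<\epsilon\le\epsilon_0$,*

$$c\min\{\sqrt\epsilon,\epsilon\sqrt p\}\le B_1^*(\epsilon,p)\le C\min\{\sqrt\epsilon,\epsilon\sqrt p\},$$

$$ck^{-2}\min\{\sqrt\epsilon,\epsilon p^{1/4}\}\le B_k^*(\epsilon,p)\le C\min\{\sqrt\epsilon,\epsilon p^{1/4}\}\qquad(k\ge2),$$

$$\epsilon\le B_k^*(\epsilon,p)\le C\epsilon\qquad(k\ge2p).$$

In particular, when $\epsilon\le p^{-1/2}$, a dimension-free bias of order $\epsilon$ requires $k$ to be at least a constant times $p^{1/8}$. Order $2p$ suffices.

Quantiles and trimmed sums of differences of residuals are not averages of a fixed kernel, but they can be compared directly. Lemma 7 of Berrendero and Romo (1998) implies that every estimator in their class has gaussian maxbias at least $2\sqrt\epsilon$. To see this, let $F_\theta^*$ be the distribution function of $|r_1(\theta)-r_2(\theta)|$ under $H_0$. By concavity, $F_0^*\le(1+\|\theta\|^2)^{1/2}F_\theta^*$. Also, $F_\theta^*$ lies below the distribution function of $|r_1(\theta)|$. So the inequality in their equation (35) holds whenever $(1+\|\theta\|^2)^{1/2}\le(1+\epsilon)/(1-\epsilon)$. The criterion (3) therefore improves on their whole class by an unbounded factor as $\epsilon\sqrt p\to0$.

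Three questions are left open: the exact dependence of $B_k^*$ on $k$, the analogue of Theorem 3 for exact minimizers, and the existence of a kernel of fixed order that attains the rate for all small $\epsilon$ at once.

## Appendix. Proofs

Two lemmas precede the proof of Theorem 1. In them, $c$, $C$ and the constants in $O(\cdot)$ depend only on $F_0$, $h$, $K$ and $\ell$. We write $t=\|\theta\|$, $m=\min\{t^2,1\}$ and $\alpha(\theta)=A(\theta,H_0)-b_0$.

**Lemma 1** *Under Assumption 2, $E\,I(x)|\theta'x|^j\le Ct^j$ for $1\le j\le4$. Moreover $c\le\kappa\le C$, $c\le a_0\le C$ and $cm\le\alpha(\theta)\le Cm$.*

Proof:

Fix a unit vector $e$. Conditionally on the shell, $Z=\sqrt p\,e'x/\|x\|$ is independent of $\|x\|$, with $EZ^2=1$ and $EZ^4\le3$. The Paley–Zygmund inequality gives $P(Z^2\ge1/2)\ge1/12$. On the shell, $|Z|/K\le|e'x|\le K|Z|$. These facts give the moment bounds, the bounds on $\kappa$, and

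$$cm\le E\,I(x)\min\{(\theta'x)^2,1\}\le Cm.\tag{5}$$

By symmetry and unimodality, $u$ is uniform on $[-Y,Y]$ for some random $Y>0$. Hence

$$a_0=E[\psi(Y)/Y]\ge E[\{g(Y)-g(Y/2)\}/Y]>0,$$

and $a_0\le1/h$.

Let $f(s)=E\chi(u+s)-E\chi(u)$. This function is even and bounded, with a bounded continuous second derivative. For $s>0$,

$$f'(s)=E\,\frac{\chi(s+Y)-\chi(s-Y)}{2Y}>0,\qquad\text{and}\qquad f''(0)=E\,\frac{\chi'(Y)}{Y}>0 .$$

So $f(s)$ lies between two positive multiples of $\min\{s^2,1\}$. Since $\alpha(\theta)=E\,I(x)f(\theta'x)$, the last claim follows from (5). ∎

**Lemma 2** *Let Assumption 2 hold, and let $H=(1-\epsilon')H_0+\epsilon'Q$ with $0\le\epsilon'\le1/2$ and $|a-a_0|\le\ell\epsilon'$. Define $D\in[0,2]$ by $D^2=\int I(x)[g(y)-g(r)]^2\,dQ$. Then:*

*(a) $A(\theta,H)-A(0,H)=(1-\epsilon')\alpha(\theta)+\epsilon'\xi$, where $|\xi|\le2D$.*

*(b) $U(\theta,H)-U(0,H)\ge c\,\epsilon'D^2/\sqrt p-C(m^2+\epsilon'm+\epsilon'^2D+\epsilon'^3)$.*

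*(c) If $a=a_0$, then $|U(\theta,H_0)-U(0,H_0)|\le Cm^2$.*

Proof:

Part (a) follows from $|\chi(y)-\chi(r)|\le2|g(y)-g(r)|$. Since $|U|\le C$, parts (b) and (c) are immediate for $t\ge1$. Let $t\le1$.

The first three derivatives of $\psi$ are bounded uniformly in $p$, and $\bar\psi(s)=E\psi(u+s)$ is odd. Therefore

$$|\bar\psi(s)|\le C|s|,\qquad\bar\psi(s)=a_0s+O(|s|^3),\qquad E\Psi(u+s)-E\Psi(u)=\tfrac12a_0s^2+O(s^4).\tag{6}$$

If $X\sim G_0$ and $x\ne0$, sphericity gives $E[I(X)\,\mathrm{sign}(x'X)X]=\kappa x/\|x\|$. Define

$$q(x)=I(x)\,E[I(X)\,\mathrm{sign}(x'X)\,\psi(u-\theta'X)].$$

By (6) and Lemma 1, uniformly in $x$,

$$q(x)=-a_0w(x)\,\theta'x+O(t^3)I(x),\qquad |q(x)|\le Ct.\tag{7}$$

We split $U(\theta,H)-U(0,H)$ into three parts.

*Terms not involving $Q$.* Put $S=E\,w(x)(\theta'x)^2\le Ct^2$. By (6) and (7), these terms add up to

$$(1-\epsilon')^2a_0^2S-(1-\epsilon')aa_0S+O(t^4)=O(\epsilon't^2+t^4).$$

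Taking $\epsilon'=0$ proves (c).

*Terms linear in $Q$.* These are

$$2\epsilon'(1-\epsilon')\int q(x)\psi(r)\,dQ-2a\epsilon'\int w(x)[\Psi(r)-\Psi(y)]\,dQ .$$

We have $\theta'x=y-r$, $|\psi|\le1$ and $w(x)|\theta'x|\le\kappa t$. By (7), the expression equals

$$2a_0\epsilon'\int w(x)\,[\Psi(y)-\Psi(r)-(y-r)\psi(r)]\,dQ+O(\epsilon'^2t+\epsilon't^3).$$

The bracket is $\int_r^y[\psi(s)-\psi(r)]\,ds$. Since $0\le hg'\le1$, for either order of $r$ and $y$ we have

$$\int_r^y[g(s)-g(r)]\,ds\ \ge\ h\int_r^y[g(s)-g(r)]g'(s)\,ds=\frac h2[g(y)-g(r)]^2 .$$

The function $g(s/(2\sqrt p))$ has Lipschitz constant $1/(2h\sqrt p)$. So the bracket is at least

$$\frac h2[g(y)-g(r)]^2-\frac{(\theta'x)^2}{4h\sqrt p}.$$

On the shell, $w(x)\ge c/\sqrt p$ and $w(x)(\theta'x)^2/\sqrt p\le\kappa Kt^2$. The linear terms are therefore at least

$$c\,\epsilon'D^2/\sqrt p-C(\epsilon't^2+\epsilon'^2t).$$

*The term quadratic in $Q$.* On the shell, $|\psi(y)-\psi(r)|\le|g(y)-g(r)|+Ct$. The absolute value of this term is thus at most

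$$2\epsilon'^2\int I(x)|\psi(y)-\psi(r)|\,dQ\le C\epsilon'^2(D+t).$$

Adding the three parts and using $\epsilon'^2t\le\epsilon't^2+\epsilon'^3$ gives (b). ∎

**Proof of Theorem 1**

Let $H$ be as in Lemma 2. Put $\beta=A(0,H)-b$ and $\Delta=A(\theta,H)-A(0,H)$. Then

$$L(\theta,H)=\Delta^2+2\beta\Delta+\lambda[U(\theta,H)-U(0,H)].\tag{8}$$

By Lemma 2(a) and $D\le2$,

$$\Delta^2\ge\tfrac12(1-\epsilon')^2\alpha^2-\epsilon'^2\xi^2\ge\alpha^2/8-8\epsilon'^2D .$$

First take $\epsilon'=\epsilon$. Since $|A(0,H)-b_0|\le\epsilon$, Assumption 3 gives $\epsilon\le\beta\le5\epsilon$. Hence $2\beta\Delta\ge\epsilon\alpha-20\epsilon^2D$.

By Lemma 1, $\alpha^2/8+\epsilon\alpha\ge c(m^2+\epsilon m)$. Choose $\lambda$ so small that half of this quantity absorbs the term $\lambda C(m^2+\epsilon m)$ from Lemma 2(b). From now on the constants may depend on $\lambda$. We obtain

$$L(\theta,H)\ge c(m^2+\epsilon m)+\Big[\frac{c\,\epsilon D^2}{\sqrt p}-C\epsilon^2D\Big]-C\epsilon^3 .$$

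Minimizing over $D\in[0,2]$ shows that the bracket is at least $-C\min\{\epsilon^2,\epsilon^3\sqrt p\}=-C\epsilon R(\epsilon,p)^2$. Also $\epsilon^3\le\epsilon R(\epsilon,p)^2$. This proves (4).

Choose $\epsilon_0$ with $C\epsilon_0<1$. Then $L(\theta,H)\le0$ forces $m<1$, and so $t^2\le CR(\epsilon,p)^2$.

Now let $\epsilon\le\epsilon'\le\epsilon_0$. Lemma 2 still applies, and $|\beta|\le5\epsilon'$. So (8) gives $L(\theta,H)\ge cm^2-C(\epsilon'm+\epsilon'^2)$. Thus $L(\theta,H)\le0$ implies $m\le C\epsilon'$. After decreasing $\epsilon_0$ if necessary, this is the last assertion. ∎

**Proof of Theorem 2**

The functions $\chi$, $\psi$ and $\Psi/\sqrt p$ have supremum and total variation at most $C$. Hence $\rho(z_1^\theta,z_2^\theta)$ is a signed mixture, of total weight at most $C$, of functions

$$\phi(x_1,x_2)\,1\{r_1(\theta)\le s_1\}\,1\{r_2(\theta)\le s_2\},\qquad s_1,s_2\in(-\infty,\infty].$$

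Here $\phi$ belongs to a fixed finite list of functions bounded by one. The products of indicators form a VC class of dimension $O(p)$.

Write the U-statistic as an average of means over $\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963). The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) then gives $E\sup_\theta|L_n(\theta)-L(\theta,H)|\le C\sqrt{p/n}$. Changing one observation changes this supremum by at most $C/n$. By the bounded differences inequality, with probability at least $1-e^{-\omega}$,

$$\sup_\theta|L_n(\theta)-L(\theta,H)|\le C\sqrt{(p+\omega)/n}.\tag{9}$$

Together with (4), this proves (a).

For (b), we have $\beta=b_0-b>0$. By (8) and Lemma 2(c), $L(\theta,H_0)\ge cm^2$. So (9) and the continuity of $L_n$ show that minimizers exist with probability tending to one and converge to zero. By Lemma 2(c) again, $U$ does not contribute to the Hessian of $L(\cdot,H_0)$ at zero. That Hessian is $2\beta\,E\chi''(u)\,E\,I(x)xx'$, which is positive definite.

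By (7), the conditional mean given $z_1$ of the gradient of $\rho(z_1^\theta,z_2^\theta)$ at $\theta=0$ is

$$-\beta I(x_1)\chi'(u_1)x_1+\lambda(a-a_0)\,w(x_1)\psi(u_1)x_1 .$$

The second term vanishes because $a=a_0$. The Hoeffding projection gives

$$\nabla L_n(0)=-\frac{2\beta}n\sum_iI(x_i)\chi'(u_i)x_i+O_P(1/n).$$

For fixed $p$, the kernel has bounded derivatives in $\theta$ up to order three. A Taylor expansion of $\nabla L_n(\hat\theta_n)=0$ completes the proof. ∎

From here on the model is gaussian. Theorem 3 needs four lemmas. They combine two familiar devices. One is Markov's inequality for polynomials, used for degree lower bounds as in Nisan and Szegedy (1994). The other is the second moment calculation for a random direction (Ingster and Suslina, 2003; for its use in robust estimation, see Diakonikolas, Kane and Stewart, 2017).

We write $\|W\|$ for the total mass of $|W|$, and $H[Q]=(1-\epsilon)H_0+\epsilon Q$. The derivative of the standard normal density has $L^1$ norm below one, so

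$$\|H_0^s-H_0\|\le\|s\|.\tag{10}$$

**Lemma 3** *Under Assumption 1, $B_\rho(\epsilon)\ge\epsilon$.*

Proof:

Let $\|\theta\|=\epsilon$. By (10), the measure $(1-\epsilon)\max\{H_0,H_0^{-\theta}\}$ has mass at most one. Choose a distribution $H$ above it. Then $H$ and $H^\theta$ both belong to $V_\epsilon$. By (1), $L(\theta,H)+L(-\theta,H^\theta)=0$, so one of the two terms is nonpositive. ∎

**Lemma 4** *Let $P(\nu)=\sum_{i=0}^k\int f_i\,d\nu^{\otimes i}$ take values in a euclidean space. Suppose that $P$ is defined on a linear space of finite signed measures that contains the point masses, and that the $f_i$ are integrable against products of these measures. Let $\nu$ be a probability in this space. There are functions $P_j$ such that, for every $W$ in the space with total mass zero,*

$$P(\nu+W)-P(\nu)=\sum_{j=1}^k\frac1{j!}\int P_j\,dW^{\otimes j}.$$

*Moreover, $\|P_j(z_1,\dots,z_j)\|$ is at most $(11k^2)^j$ times the supremum of $\|P\|$ on the convex hull of $\nu,\delta_{z_1},\dots,\delta_{z_j}$.*

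Proof:

Let $T_j$ be the $j$th derivative of $P$ at $\nu$, a symmetric multilinear form. Set $P_j(z_1,\dots,z_j)=T_j(\delta_{z_1}-\nu,\dots,\delta_{z_j}-\nu)$. Since $W=\int(\delta_z-\nu)\,dW(z)$, the expansion is Taylor's formula.

Let $M$ be the supremum in the statement. Markov's inequality says that a polynomial of degree at most $k$, bounded by $M$ on $[0,1]$, has derivative bounded by $2k^2M$ there. It extends to vector values by taking inner products. Applying it $j$ times along a segment gives

$$\|T_j(\nu'-\nu,\dots,\nu'-\nu)\|\le(2k^2)^jM$$

for each $\nu'$ in the convex hull.

For $J\subset\{1,\dots,j\}$ put $W_J=\sum_{i\in J}(\delta_{z_i}-\nu)$. The polarization identity reads

$$j!\,P_j(z_1,\dots,z_j)=\sum_J(-1)^{j-|J|}\,T_j(W_J,\dots,W_J).$$

Each $W_J$ has the form $|J|(\nu'-\nu)$. Hence $\|P_j\|\le2^j(j^j/j!)(2k^2)^jM\le(4ek^2)^jM$, and $4e<11$. ∎

**Lemma 5** *Let $H_*=N(0,\sigma^2)\otimes G_0$ with $\sigma^2\in\{1/2,1\}$. Let $v$ be uniform on the unit sphere of a subspace of dimension $d$. Suppose $0\le\tau\le t$ and $t^2\le1/(10\sqrt d)$, and put $\gamma=3td^{-1/4}$. Let $f_v=dH_*^{\tau v}/dH_*$ and $Z_j(v)=\prod_{i\le j}[f_v(z_i)-1]$. Then, in $L^2(H_*^{\otimes j})$,*

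$$\|E_vZ_j(v)\|_2\le j^{j/4}\gamma^j,\qquad\|E_v\,vZ_j(v)\|_2\le d^{-1/4}j^{j/4}\gamma^j .$$

Proof:

Let $\tilde v$ be an independent copy of $v$. Put $\zeta=v'\tilde v$ and $\beta=\tau^2/\sigma^2$, so that $\beta\le2t^2\le1/(5\sqrt d)$. Integrating first in $y$ and then in $x$,

$$\begin{aligned}J(\zeta):=\int(f_v-1)(f_{\tilde v}-1)\,dH_*&=E\exp\{\beta(v'x)(\tilde v'x)\}-1\\&=[1-2\beta\zeta-\beta^2(1-\zeta^2)]^{-1/2}-1 .\end{aligned}$$

Since $|(1-s)^{-1/2}-1|\le|s|$ for $|s|\le1/2$, we get $|J(\zeta)|\le2\beta|\zeta|+\beta^2$. Also $E\zeta^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. Therefore

$$[EJ(\zeta)^{2j}]^{1/(2j)}\le3\beta\sqrt{j/d}\le\gamma^2\sqrt j .$$

The squares of the two norms are $EJ(\zeta)^j$ and $E\,\zeta J(\zeta)^j$. Both bounds follow from the Cauchy–Schwarz inequality and $E\zeta^2=1/d$. ∎

For the next lemma and the proof of Theorem 3, fix a kernel of order $k$ and an integer $1\le d\le\epsilon^{-2}$. Set

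$$\eta=\frac{\epsilon}{11k^2},\qquad t=\frac{\eta\,d^{1/4}}{60},\qquad M=\sup\{|L(s,H)|:\ \|s\|\le\eta/10,\ H\in V_\epsilon\}.$$

By Assumption 1, $M$ is finite. Lemma 5 applies, with $\gamma=\eta/20$.

Apply Lemma 4 to $Q\mapsto L(s,H[Q])$. For $\|s\|\le\eta/10$, $H\in V_\epsilon$ and $W$ of total mass zero, it gives

$$L(s,H+W)-L(s,H)=\sum_{j=1}^k\frac1{j!}\int L_j\,dW^{\otimes j},\qquad|L_j|\le M\eta^{-j},\tag{11}$$

where the functions $L_j$ do not depend on $W$. In particular,

$$|L(s,H+W)-L(s,H)|\le M(e^{\|W\|/\eta}-1).\tag{12}$$

We will also use $j!\ge j^{j/2}$ and $j!\ge j^{j/4+1/2}$, both valid for all $j\ge1$.

The next lemma is the central step. It shows that a move of length $t$ in a random direction changes the criterion, on average, by less than the worst move of length $\eta/10$.

**Lemma 6** *Let $\mathcal E$ be a subspace of dimension $d$, and let $v$ be uniform on its unit sphere. If $x\perp\mathcal E$ almost surely under $Q$, then $|E_vL(tv,H[Q])|\le M/28$.*

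Proof:

*Step 1: the gradient is a polynomial.* Add a point $*$ to the sample space. Consider finite signed measures $\nu$ on the enlarged space for which $\|x\|$ is integrable. Define a linear map $\mathcal S$ as follows: $\mathcal S\delta_*=Q$, and on $\mathbb R^{p+1}$ the map convolves the response with $N(0,1/2)$. Put $\mu=(1-\epsilon)H_0+\epsilon\mathcal S\nu$.

For $s\in\mathcal E$ we have $Q^s=Q$, and the rest of $\mu$ is smoothed by a normal density. So $s\mapsto\mu^s$ is continuously differentiable on $\mathcal E$ in total variation norm.

Let $\phi$ be a smooth probability density on $\mathcal E$ with compact support. By (1),

$$L(s,\mu)=\int L(\theta,\mu)\phi(\theta-s)\,d\theta-\int L(\theta,\mu^s)\phi(\theta)\,d\theta .$$

The first term is smooth in $s$. The second is the integral of a bounded function against $(\mu^s)^{\otimes k}$. Hence $L(\cdot,\mu)$ is continuously differentiable on $\mathcal E$. Let $\Gamma(\nu)\in\mathcal E$ be its gradient at zero. Differentiating the last display shows that $\Gamma$ has the form required in Lemma 4, with kernels bounded by a multiple of $1+\sum_i\|x_i\|$.

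*Step 2: a bound on the gradient.* Let $\nu$ lie in the convex hull of $\delta_*,\delta_{z_1},\dots,\delta_{z_j}$, so that $\mu\in V_\epsilon$. Let $X_j$ be the largest norm of the projections of $x_1,\dots,x_j$ on $\mathcal E$. For a unit vector $e\in\mathcal E$, the derivative of $\tau\mapsto\mu^{\tau e}$ has norm at most $1+2\epsilon X_j$.

Put $f(\tau)=L(\tau e,\mu)$. By the mean value theorem, $|f'(\tau_0)|\le10M/\eta$ for some $\tau_0\in(0,\eta/10)$. By (1), $f(\tau+\tau_0)-f(\tau)=L(\tau_0e,\mu^{\tau e})$. Differentiating at $\tau=0$ and using (12) gives

$$|f'(\tau_0)-f'(0)|\le(M/\eta)(1+2\epsilon X_j).$$

Since $e$ is arbitrary,

$$\|\Gamma(\nu)\|\le(20M/\eta)(1+\epsilon X_j).\tag{13}$$

*Step 3: averaging over the direction.* Let $H=H[Q]$ and $H_*=N(0,1/2)\otimes G_0$. The measure $\mu$ equals $H^{\tau v}$ when $\nu$ is

$$\nu_{\tau,v}=\delta_*+\frac{1-\epsilon}{\epsilon}\,(H_*^{\tau v}-H_*).$$

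By (1), $L(tv,H)=\int_0^tv'\Gamma(\nu_{\tau,v})\,d\tau$.

Expand $\Gamma$ about $\delta_*$ by Lemma 4. The constant term contributes $E_v\,v'\Gamma(\delta_*)=0$. Under $H_*^{\otimes j}$ we have $EX_j^2\le jd$. As $\epsilon^2d\le1$, the right side of (13) has $L^2$ norm at most $40M\sqrt j/\eta$. The Cauchy–Schwarz inequality and Lemma 5 now give

$$|E_v\,v'\Gamma(\nu_{\tau,v})|\le\frac{40M}{\eta\,d^{1/4}}\sum_{j\ge1}\frac{j^{j/4+1/2}}{j!}\Big(\frac\gamma\eta\Big)^j\le\frac{40M}{19\,\eta\,d^{1/4}} .$$

Multiplying by $t=\eta d^{1/4}/60$ proves the lemma. ∎

**Proof of Theorem 3**

Let $N=(484k^2)^2$. If $p<2N+2$, then $p^{1/4}\le27k$ and the result follows from Lemma 3.

Otherwise take $d=\min\{\lfloor\epsilon^{-2}\rfloor,\lfloor p/2\rfloor\}$. Then $d\ge\min\{\epsilon^{-2},p\}/3$, and so $t\ge R(\epsilon,p)/(1000k^2)$. Suppose that $B_\rho(\epsilon)<t$. Then

$$L(\theta,H)>0\qquad\text{whenever }\|\theta\|\ge t\text{ and }H\in V_\epsilon.\tag{14}$$

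We show that this forces $M=0$. Fix $s$ with $\|s\|\le\eta/10$.

*Step 1: contaminations with at most $N$ atoms.* Let $Q$ have at most $N$ atoms, and put $H=H[Q]$. Since $p-N-1\ge d$, there is a subspace $\mathcal E$ of dimension $d$ orthogonal to $s$ and to the carriers of the atoms. Let $v$ be uniform on its unit sphere. Then $\|tv+s\|\ge t$, so (1) and (14) give

$$0<E_vL(tv,H)+E_vL(s,H^{tv}).$$

The first term is at most $M/28$ by Lemma 6. For the second, note that $H^{tv}=H+(1-\epsilon)(H_0^{tv}-H_0)$. By (11) and Lemma 5 with $\sigma^2=1$,

$$|E_vL(s,H^{tv})-L(s,H)|\le M\sum_{j\ge1}(\gamma/\eta)^j=M/19 .$$

Consequently $L(s,H[Q])\ge-M/10$.

*Step 2: arbitrary contaminations.* Let $Q$ be any distribution, and let $Q_N$ be the empirical distribution of $N$ independent draws $z_1,\dots,z_N$ from it. Use (11) at $H[Q]$ with

$$W=\epsilon(Q_N-Q)=\frac\epsilon N\sum_i(\delta_{z_i}-Q).$$

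Expand $W^{\otimes j}$ as a sum over $j$-tuples of indices. A tuple in which some index occurs exactly once contributes zero in expectation. In any other tuple, at least $j/2$ positions repeat an earlier index. The proportion of such tuples is at most $2^j(j/N)^{j/2}$. Since $\|\delta_z-Q\|\le2$,

$$|EL(s,H[Q_N])-L(s,H[Q])|\le M\sum_{j\ge1}\frac{j^{j/2}}{j!}\Big(\frac{44k^2}{\sqrt N}\Big)^j\le M/10 .$$

Combined with Step 1, this gives

$$L(s,H)\ge-M/5\qquad\text{for all }\|s\|\le\eta/10,\ H\in V_\epsilon.\tag{15}$$

*Step 3: the reverse inequality.* By (1), $L(s,H[Q])=-L(-s,H[Q]^s)$. By (10), $\|H[Q]^s-H[Q^s]\|\le\eta/10$. So (12) and (15) give

$$L(s,H[Q])\le-L(-s,H[Q^s])+M(e^{1/10}-1)\le M/3 .$$

Together with (15), this shows $M\le M/3$, and hence $M=0$. Lemma 6, with $Q$ the point mass at the origin, then gives $E_vL(tv,H[Q])=0$. This contradicts (14). ∎

**Proof of Theorem 4**

Now let $t=\frac14\min\{\sqrt\epsilon,\epsilon\sqrt p\}$, and put $\Lambda(v)=L(tv,H_0)$ for unit vectors $v$. We first show that it is impossible to have $\Lambda>0$ everywhere together with

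$$|\rho(y,x)-\rho(\tilde y,x)|\le\Lambda(x/\|x\|)/\epsilon\qquad\text{whenever }x\ne0,\ |y-\tilde y|\le t\|x\|/2.\tag{16}$$

Assume both, and let $f_x(s)=E\rho(s+u,x)$. Then

$$f_x''(s)=E\big[(u^2-1)\{\rho(s+u,x)-\rho(s,x)\}\big].$$

Applying (16) in successive steps gives

$$|f_x''(s)|\le\sqrt2\,\frac{\Lambda(x/\|x\|)}{\epsilon}\Big(1+\frac2{t\|x\|}\Big).$$

We have $\Lambda(v)=E[f_x(-tv'x)-f_x(0)]$. Average over $v$ uniform on the unit sphere of $\mathbb R^p$. The linear Taylor term vanishes, and $E_v(v'x)^2=\|x\|^2/p$. Since $x/\|x\|$ is uniform and independent of $\|x\|$,

$$E_v\Lambda(v)\le\frac{E_v\Lambda(v)}\epsilon\Big(t^2+\frac{2t}{\sqrt p}\Big)\le\frac9{16}\,E_v\Lambda(v).$$

This is a contradiction.

(a) For $p=1$, use Lemma 3. Let $p\ge2$ and suppose $B_\rho(\epsilon)<t$. Replace $\rho$ by the average of $\rho(y,Ox)-\rho(0,Ox)$ over the orthogonal matrices $O$. Because $V_\epsilon$ is invariant, this preserves Assumption 1 and the positivity of $L(\theta,H)$ for $\|\theta\|=t$ and $H\in V_\epsilon$. Now $\Lambda$ is a positive constant.

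Point mass contaminations give $\rho(y,x)-\rho(y-\theta'x,x)\le\Lambda/\epsilon$ for all $(y,x)$ and all $\|\theta\|=t$. The product $\theta'x$ takes every value in $[-t\|x\|,t\|x\|]$. So (16) holds, which is impossible.

(b) Suppose that every minimizer has norm below $t/2$. Fix $x\ne0$ and $y\ge0$. Put $\theta=tx/\|x\|$, and let $Q$ be the point mass at $(y+t\|x\|,\,x)$. Let $s$ minimize $L(\cdot,H[Q])$.

The residual of the atom equals $y$ at $\theta$, and it is at least $y+t\|x\|/2$ at $s$. Also $L(s,H_0)\ge0$, because a shift makes $|u|$ stochastically larger. Since $\theta$ is not a minimizer, $L(s,H[Q])<L(\theta,H[Q])$. It follows that

$$0\le\rho(y+t\|x\|/2,\,x)-\rho(y,x)<\Lambda(x/\|x\|)/\epsilon .$$

Hence $\Lambda>0$, and (16) follows from the symmetry and monotonicity of $\rho$. This is again impossible. ∎

**Proof of Corollary 1**

The lower bounds are Theorem 4, Theorem 3 and Lemma 3. The upper bound for $k\ge2$ is Theorem 1, with $h=1$, $K=4$, $a=a_0$ and $b=b_0-3\epsilon$. Write $t=\|\theta\|$.

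For $k=1$, the kernel $I(x)\chi(y)$ has $L(\theta,H)\ge\alpha(\theta)/2-\epsilon$. By Lemma 1, its maxbias is at most $C\sqrt\epsilon$.

Next consider the kernel $|y|/\|x\|$, set to zero at $x=0$. We have $E|u-s|-E|u|\ge c\min\{s^2,|s|\}$. Restricting to the shell as in Lemma 1 gives

$$L(\theta,H)\ge c\min\{t^2,t\}/\sqrt p-\epsilon t .$$

So this kernel has maxbias at most $\epsilon\sqrt p/c$ when $\epsilon\sqrt p<c$. When $\epsilon\sqrt p\ge c$, the first kernel already gives the stated bound.

For $k=2p$ we use an averaged form of regression depth. Let $v$ be uniform on the unit sphere, and take

$$\rho(z_1,\dots,z_{2p})=E_v\prod_{i=1}^{2p}\mathrm{sign}(v'x_i)\,\mathrm{sign}(y_i).$$

The uncentered criterion is $E_vS(v,\theta)^{2p}$, where $S(v,\theta)=\int\mathrm{sign}(v'x)\,\mathrm{sign}(r)\,dH$. For $H\in V_\epsilon$ we have $|S(v,0)|\le\epsilon$. The arcsine formula for normal signs gives

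$$|S(v,\theta)|\ge\frac{|v'\theta|}{\pi\sqrt{1+t^2}}-\epsilon .$$

Moreover,

$$E_v(v'\theta)^{2p}=t^{2p}\prod_{j=0}^{p-1}\frac{2j+1}{p+2j}\ge t^{2p}\frac{p!}{(3p)^p}\ge(t/3)^{2p}.$$

By Minkowski's inequality, $L(\theta,H)\le0$ implies $t/\sqrt{1+t^2}\le6\pi\epsilon$. For $\epsilon\le1/40$ this gives $t\le22\epsilon$. ∎

## References

Berrendero, J.R. and J. Romo (1998). Stability under contamination of robust regression estimators based on differences of residuals. *J. Statist. Plann. Inference* **70**, 149–165. (Numbering as in the Universidad Carlos III de Madrid manuscript.)

Chen, S., F. Koehler, A. Moitra and M. Yau (2020). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

Croux, C., P.J. Rousseeuw and O. Hössjer (1994). Generalized S-estimators. *J. Amer. Statist. Assoc.* **89**, 1271–1281.

Diakonikolas, I., D.M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 73–84.

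Elmore, R.T., T.P. Hettmansperger and F. Xuan (2006). Spherical data depth and a multivariate median. *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* **72**, 87–101.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26**, 1139–1170.

He, X. and D.G. Simpson (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314–337.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Ingster, Yu.I. and I.A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Maronna, R.A. and V.J. Yohai (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21**, 965–990.

Martin, R.D., V.J. Yohai and R.H. Zamar (1989). Min-max bias robust regression. *Ann. Statist.* **17**, 1608–1630.

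Naranjo, J.D. and T.P. Hettmansperger (1994). Bounded influence rank regression. *J. Roy. Statist. Soc. Ser. B* **56**, 209–220.

Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4**, 301–313.

Prasad, A., S. Balakrishnan and P. Ravikumar (2019). A unified approach to robust mean estimation. arXiv:1907.00927.

Rousseeuw, P.J. and M. Hubert (1999). Regression depth. *J. Amer. Statist. Assoc.* **94**, 388–402.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yohai, V.J. and R.H. Zamar (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.* **21**, 1824–1842.
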